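\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\kk}{\mathsf k}
\newcommand{\eps}{\epsilon}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Skew}{\mathrm{Skew}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk}

\title[Missing data matrices in another basis]{When is a Gaussian missing data
matrix a complete matrix in another basis?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times n$ real Gaussian iid or elliptic matrix. Let $D$ be a
deterministic matrix with entries $0$ or $1$, symmetric in the elliptic case,
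and let $q$ be its proportion of zeros. We determine when the missing data
matrix $(1-q)^{-1/2}D\odot X$ can be coupled with a copy of $X$ so that, with
probability tending to one, the two are exactly orthogonally conjugate. This
happens if and only if $q\to0$, only $o(n)$ diagonal entries are missing, and
the numbers of missing entries in the rows and in the columns have empirical
variance $o(n)$. The same criterion holds for any fixed number of independent
matrices, with one conjugation for all of them. We also find the corresponding
total variation distance up to a squared logarithm.

A sufficiently small fixed proportion of the entries may even be missing,
provided they are evenly spread over the rows, the columns and the diagonal.
Every conjugation invariant property that holds with high probability for the
complete matrices then continues to hold. We prove the analogous results for
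rectangular Gaussian matrices of bounded aspect ratio, and hence for their
covariance matrices.
\end{abstract}

\maketitle

\section{Introduction}

Voiculescu's theorem \cite{Voi} describes the normalized traces of polynomials
in independent Gaussian matrices. Much finer information on these matrices is
now available. It includes the norms of polynomials \cite{Sch}, the fluctuations
of the largest eigenvalue \cite{TW}, the law of the smallest singular value
\cite{Ede} and the number of real eigenvalues \cite{EKS,FN}. All these
quantities are unchanged when the matrices are rewritten in another orthonormal
basis, and so is the Gaussian law itself.

For a variance profile matrix $D\odot X$, where $\odot$ is the entrywise
product, the law is no longer invariant, and each statistic has needed its own
argument. Limiting spectral distributions were studied by Cook, Hachem, Najim
and Renfrew \cite{CHNR}. Recently Han and Song \cite{HS} proved the circular and
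elliptic laws for general doubly stochastic profiles, under regularity
assumptions on the entries. Norms of polynomials were treated by Bandeira,
Boedihardjo and van Handel \cite{BBvH}. Universality of local eigenvalue
statistics is known for several classes of Hermitian profiles, see for example
\cite{AEK,BEYY}.

Adhikari and Ahir \cite{AA} call $D\odot X$ a \emph{missing data matrix} when
the entries of $D$ are $0$ or $1$. They showed that independent missing data
matrices of iid, elliptic or covariance type have the same joint limit in
$*$-distribution as the complete matrices exactly when the proportion of missing
entries tends to zero. They also pointed out that finer questions meet an
obstacle, since a missing data matrix can be singular with probability one.

This leads to the question studied here. For which $D$ is there \emph{no} basis
independent statistic, on any scale, that notices the missing entries? We answer
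it for real Gaussian matrices, rescaled to preserve their total variance. An
explicit number $\theta(D)$ records the proportion of missing entries, the
proportion missing on the diagonal, and the imbalance among the rows and among
the columns. Outside an event of probability $O(\theta)$, a fixed number of
independent missing data matrices \emph{equal} independent complete matrices
written in one common new basis. This is optimal up to a squared logarithm. See
Theorem \ref{thm1} for iid matrices and Theorem \ref{thm2} for elliptic matrices
with symmetric $D$. Thus every limit theorem for an invariant statistic carries
over when $\theta\to0$. Every invariant statement of high probability carries
over as soon as $\theta$ is below a constant, which allows order $n^2$ missing
entries. Theorem \ref{thm3} treats rectangular iid matrices of bounded aspect
ratio, and gives a necessary and sufficient condition for the entire spectrum of
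a covariance matrix to be unaffected.

We regard the unknown basis as a planted signal and use the second moment
method, as in the theory of detection \cite{BMVVX}. The main difficulty is
specific to missing data. Their law is carried by a proper subspace, so the
integrand in the second moment is infinite whenever the space of missing
coordinates meets a rotated copy of itself. We have to control all the small
angles between these two spaces, of dimension up to $cn^2$, without losing even
a logarithm. Earlier comparisons in a similar spirit include the Gaussian
approximation of marginals of a randomly rotated matrix \cite{MM} and the total
variation comparison of a masked Wishart matrix with a masked GOE matrix
\cite{BBH}.

Section \ref{sec2} fixes the notation and Section \ref{sec3} states the results.
Square matrices are treated in Section \ref{sec4} and rectangular ones in
Section \ref{sec5}.

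\section{Preliminaries}\label{sec2}

All matrices are real. We write $\|\cdot\|$ for the operator norm and
$\|\cdot\|_2$ for the Hilbert--Schmidt norm. The latter gives the Euclidean
structure on the spaces $M_n$, $\Sym_n$ and $\Skew_n$ of all, symmetric and
skew-symmetric matrices, and the Riemannian metric on $SO(n)$. The letters $C,c$
denote positive constants that may change from line to line.

A \emph{Gaussian iid matrix} has independent $N(0,1)$ entries. A \emph{Gaussian
elliptic matrix} with parameter $\rho\in(-1,1]$ is
\begin{equation}\label{eq:ell}
X=\sqrt{1+\rho}\,S+\sqrt{1-\rho}\,S',
\end{equation}
where $S,S'$ are independent standard Gaussian vectors in $\Sym_n,\Skew_n$. Its
off-diagonal entries have variance one and satisfy $\E x_{ij}x_{ji}=\rho$. The
case $\rho=1$ is the GOE.

A \emph{mask} is a nonzero $p\times n$ matrix $D=(d_{ij})$ with entries $0$ or
$1$. Let $Z$ be the set of its zeros and $q=|Z|/(pn)$. Let $a_i$ and $b_j$ be
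the numbers of zeros in row $i$ and in column $j$. Define
\[
\vartheta(D)=q+\frac1{pn}\sum_{i=1}^p(a_i-qn)^2+\frac1{pn}\sum_{j=1}^n(b_j-qp)^2,
\]
and, when $p=n$,
\[
\theta(D)=\vartheta(D)+\frac1n\,\#\{i:d_{ii}=0\}.
\]

For probability measures $\mu,\gamma$ put
$d_{TV}(\mu,\gamma)=\sup_{\mathcal B}|\mu(\mathcal B)-\gamma(\mathcal B)|$ and
$\chi^2(\mu,\gamma)=\int(d\mu/d\gamma)^2d\gamma-1$. The latter is infinite if
there is no density. Neither quantity increases under a measurable map, and
$4d_{TV}^2\le\chi^2$.

A function or a set of $m$-tuples of square matrices is \emph{invariant} if it
is unchanged by $(y_l)_l\mapsto(Oy_lO^T)_l$ for every orthogonal $O$.

\section{Main results}\label{sec3}

The three theorems share the following setting.

\begin{assu}\label{as1}
The matrices $X^{(1)},\dots,X^{(m)}$ are independent, the masks
$D^{(1)},\dots,D^{(m)}$ are deterministic with proportions of zeros
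$q_1,\dots,q_m$, and
\[
Y^{(l)}=(1-q_l)^{-1/2}D^{(l)}\odot X^{(l)}.
\]
We write $\mathbf X,\mathbf Y$ for the two tuples and $\gamma$ for the law of
$\mathbf X$.
\end{assu}

For square matrices let $\mu$ be the law of $(UY^{(l)}U^T)_{l\le m}$, where $U$
is an independent Haar element of $SO(n)$, and put
\[
\delta=d_{TV}(\mu,\gamma),\qquad \theta=\max_l\theta(D^{(l)}).
\]
In the Gaussian models below, conjugation by $\mathrm{diag}(-1,1,\dots,1)$
preserves the law of $\mathbf Y$, so $O(n)$ would give the same $\mu$. Since
$\gamma$ is invariant, $1-\delta$ is the largest probability, over all couplings
of $\mathbf Y$ with a copy $\widetilde{\mathbf X}$ of $\mathbf X$, of the event
\[
Y^{(l)}=O\widetilde X^{(l)}O^T\ \text{ for all $l$, with a single orthogonal
matrix $O$.}
\]

\begin{thm}\label{thm1}
Under Assumption \ref{as1}, let the $X^{(l)}$ be $n\times n$ Gaussian iid
matrices. There are $C,\theta_0>0$, depending only on $m$, such that
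\begin{equation}\label{eq:main}
\delta\le C\theta\qquad\text{and}\qquad
\min(\theta,1)\le C\delta\log^2(e/\delta).
\end{equation}
In particular, for fixed $m$ and $n\to\infty$,
\[
\delta\to0\quad\text{if and only if}\quad\theta(D^{(l)})\to0\text{ for each }l.
\]
Moreover,
\begin{equation}\label{eq:chi}
\chi^2(\mu,\gamma)\le C\theta^2\qquad\text{whenever }\theta\le\theta_0 .
\end{equation}
\end{thm}

\begin{remark}
(i) If all rows and columns of $D$ have the same number of zeros and the
diagonal is observed, then $\theta(D)=q$, whatever the pattern. If entries are
deleted independently with probability $\pi_n$, then $\E\theta(D)\le4\pi_n$, so
$\theta(D)\to0$ in probability exactly when $\pi_n\to0$. In both cases our
criterion reduces to that of \cite{AA}. It is stronger in general, as the
deletion of one whole row shows.

(ii) For every invariant measurable $f$, the laws of $f(\mathbf Y)$ and
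$f(\mathbf X)$ are within $C\theta$ in total variation. One may take for $f$ the
list of all eigenvalues and singular values of any family of polynomials in the
matrices and their transposes. The coupling can also be read backwards. With
probability at least $1-C\theta$, one change of basis puts zeros in the complete
matrices at all the positions prescribed by the masks.

(iii) If $\theta\le\theta_0$, then \eqref{eq:chi} and the Cauchy--Schwarz
inequality give
\[
\PP(\mathbf Y\in\mathcal B)\le C\,\PP(\mathbf X\in\mathcal B)^{1/2}
\quad\text{for every invariant Borel set }\mathcal B .
\]
For example, by \cite{EKS,FN}, the number of real eigenvalues of $D\odot X$ is
then $(1+o(1))\sqrt{2n/\pi}$ in probability, although a fixed proportion of the
entries may be missing.

(iv) Some smallness is needed in \eqref{eq:chi}. If $\sum_lq_l\ge1/2$, then
$\mu$ is carried by a set of dimension at most
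$\sum_l(1-q_l)n^2+\binom n2<mn^2$, so $\delta=1$. We do not determine the best
$\theta_0$. No such theorem holds for arbitrary entry laws, because a discrete
matrix is almost never conjugate to a Gaussian one. In particular, the circular
law conjecture of \cite{AA} for general entries is a different question; see
\cite[Corollary 1.5]{HS} for a criterion under a regularity condition.
\end{remark}

\begin{thm}\label{thm2}
Under Assumption \ref{as1}, let the $X^{(l)}$ be $n\times n$ Gaussian elliptic
matrices with parameters $\rho_l\in(-1,1]$, and let the masks be symmetric. Then
all conclusions of Theorem \ref{thm1} hold, with constants depending only on $m$.
\end{thm}

For one GOE matrix, $\delta$ is the total variation distance between the laws of
the two full vectors of ordered eigenvalues. For nonsymmetric matrices the
necessity statement concerns the conjugacy class, and we do not claim it for the
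eigenvalues alone.

\begin{thm}\label{thm3}
Under Assumption \ref{as1}, let the $X^{(l)}$ be $p\times n$ Gaussian iid
matrices with $\omega^{-1}\le p/n\le\omega$, and put
$\vartheta=\max_l\vartheta(D^{(l)})$. Let $\mu$ be the law of
$(UY^{(l)}V^T)_{l\le m}$, where $(U,V)$ is an independent Haar element of
$SO(p)\times SO(n)$, and let $\delta=d_{TV}(\mu,\gamma)$. Then \eqref{eq:main}
and \eqref{eq:chi} hold with $\vartheta$ in place of $\theta$, and with
constants depending only on $m$ and $\omega$.

Moreover, \eqref{eq:main} remains true if $\delta$ is replaced by the total
variation distance between the joint law of all ordered eigenvalues of the
matrices $\frac1nY^{(l)}(Y^{(l)})^T$ and that of the matrices
$\frac1nX^{(l)}(X^{(l)})^T$. For fixed $m$ and $\omega$, this distance tends to
zero if and only if $\vartheta\to0$.
\end{thm}

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}\label{sec4}

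We first list the lemmas and the known facts that we need. The two theorems are
then deduced from Lemma \ref{lem:key}, and the lemmas are proved last.

Fix one $n\times n$ mask $D$ and write $\theta=\theta(D)$. Let $\cH$ be $M_n$,
or, if $D$ is symmetric, any one of $M_n,\Sym_n,\Skew_n$. Let $P$ be the
orthogonal projection of $\cH$ onto the matrices supported on $Z$. Put
\[
\kappa=\frac q{1-q},\qquad k_{ij}=\frac{d_{ij}}{1-q}-1,\qquad\kk=(k_{ij}),\qquad
K=\kappa I-(1+\kappa)P .
\]
Thus $Ky=\kk\odot y$. If $X$ is standard Gaussian in $\cH$, then
$(1-q)^{-1/2}D\odot X$ has covariance $I+K$. With $\mathbf 1=(1,\dots,1)^T$,
\begin{equation}\label{eq:k}
\sum_{i,j}k_{ij}=0,\quad(\kk\mathbf 1)_i=\frac{qn-a_i}{1-q},\quad
(\kk^T\mathbf 1)_j=\frac{qn-b_j}{1-q},\quad\|\kk\|_2^2=\kappa n^2 .
\end{equation}
Let $U$ be Haar distributed on $SO(n)$. On $\cH$ define $R_Uy=UyU^T$,
$P_U=R_UPR_U^{-1}$, $K_U=R_UKR_U^{-1}$ and $T_\ell=\Tr(KK_U)^\ell$.

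The lemmas are stated under the following assumption. Their constants are
absolute unless we say otherwise. In particular they do not depend on $\eps$.

\begin{assu}\label{as2}
The number $\eps>0$ is sufficiently small, and $0<\theta\le\theta_0$ with
$\theta_0$ sufficiently small in terms of $\eps$.
\end{assu}

Since $\theta>0$ implies $\theta\ge n^{-2}$, this forces $n$ to be large. Also
$a_i,b_j\le2\sqrt\theta\,n$. We may therefore use that $\|K\|\le1$, that
$\eps n\ge\log n$, and that each row, each column and the diagonal of $D$
contain at most $\eps n$ zeros. Set
\[
F(U)=-\tfrac12\log\det(I-KK_U)\in(-\infty,\infty].
\]

\begin{lemma}\label{lem:key}
Let $L\ge1$. If $\eps$ is small in terms of $L$, then
$\E e^{LF}\le1+C_L\theta^2$.
\end{lemma}

To separate the singularities of $F$, let $N$ be the rank of $P$, and let
$x_1\ge\dots\ge x_N$ be the singular values of $PR_UP$ on the range of $P$. We
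have $2N\le\dim\cH$. By Jordan's decomposition of a pair of projections, $\cH$
is the orthogonal sum of $N$ planes and a subspace on which $P=P_U=0$. On the
$a$-th plane, $P$ and $P_U$ project onto two lines whose angle has cosine $x_a$.
On this plane
\begin{equation}\label{eq:plane}
\det KK_U=\kappa^2,\qquad\Tr KK_U=(1+\kappa)^2x_a^2-2\kappa,
\end{equation}
so that $\det(I-KK_U)=(1+\kappa)^2(1-x_a^2)$ there. Hence
\begin{equation}\label{eq:F}
F=F_*-\frac12\sum_{a=1}^N\log(1-x_a^2),
\end{equation}
where $F_*$ does not depend on $U$ and $|F_*|\le n^2$.

For $\cH=M_n$ let $\cZ$ be the range of $P$, and put
\[
\nu=\#\{a:x_a>1/2\},\qquad\Psi=-\frac12\sum_{a\le\nu}\log(1-x_a^2).
\]
For symmetric $D$, the numbers $x_a$ belonging to $\Sym_n$ or $\Skew_n$ form a
sublist of those belonging to $M_n$.

\begin{lemma}\label{lem:tr}
For $1\le\ell\le\log^2n$,
\[
\E T_\ell^2\le(C\theta)^{\max(\ell,2)},\qquad
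|\E T_\ell|\le(C\theta)^{\max(\ell/2,2)} .
\]
\end{lemma}

\begin{lemma}\label{lem:nu}
We have $\PP(\nu\ge1)\le Ce^{-cn}$, and $\PP(\nu>Cr^2)\le Ce^{-cnr}$ for every
integer $r\ge1$.
\end{lemma}

For $y\in M_n$ and $t>0$, let $\rk(y,t)$ be the least rank of a matrix $y'$ such
that $\|y-\lambda I-y'\|_2\le t$ for some $\lambda\in\R$. It is invariant under
orthogonal conjugation of $y$ and nonincreasing in $t$. For $B\ge2$ put
\[
\Lambda_s(y)=\sum_{i\ge s}\rk(y,B^i),\qquad s=0,1,2,\dots
\]

\begin{lemma}\label{lem:orbit}
There is an absolute constant $B\ge2$ such that, for all $y,y'\in M_n$,
\[
\PP\big(\|UyU^T-y'\|_2\le20\big)\le e^{-cn\Lambda_1(y)} .
\]
\end{lemma}

We fix this $B$. For a sequence $\mathbf r=(r_i)_{i\ge0}$, let
$\mathcal S(\mathbf r)$ be the set of $y\in M_n$ such that $\|(I-P)y\|_2\le1$
and $\rk(y,B^i)=r_i$ for all $i$.

\begin{lemma}\label{lem:cover}
The set $\mathcal S(\mathbf r)$ is a union of at most
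$\exp(C\eps n\sum_ir_i)$ sets of diameter at most $10$.
\end{lemma}

\begin{lemma}\label{lem:psi}
For all $u\ge0$, $\ \PP(\Psi>u)\le C\exp\big(-cn-c\eps^{-1/4}u\big)$.
\end{lemma}

\begin{fact}\label{f:conc}
Let $n\ge3$ and $f:SO(n)\to\R$.
\begin{enumerate}
\item[(a)] If $f$ is $1$-Lipschitz for $\|\cdot\|_2$ and has median $M$, then
$\PP(f>M+t)\le Ce^{-cnt^2}$.
\item[(b)] If $f$ is smooth and its Hessian has operator norm at most $n/24$
everywhere, then $\log\E e^f\le\E f+\frac{24}n\E|\nabla f|^2$.
\item[(c)] If $f$ is a homogeneous polynomial of degree $d$ in the entries, then
$\E|\nabla f|^2\le d(n+d)\E f^2$.
\end{enumerate}
\end{fact}

Indeed, Haar measure satisfies $\mathrm{Ent}(f^2)\le2v\E|\nabla f|^2$ with
$v=4/(n-2)$, and this gives (a); see \cite{Mec}. It also gives
$\E e^{f-\E f}\le\E e^{v|\nabla f|^2}$, and
$\E e^{tg^2}\le\exp(t\E g^2/(1-2vt))$ for $1$-Lipschitz $g$ and $0<t<1/(2v)$
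\cite{AMS,BG}. Taking $g$ proportional to $|\nabla f|$, as in \cite{BCG}, yields
(b). Part (c) holds because the Casimir operator on $(\R^n)^{\otimes d}$ is at
most $d(n+d)$.

For pair partitions $\sigma,\tau$ of $2h$ points, let $\#(\sigma,\tau)$ be the
number of cycles in their union. Then $d(\sigma,\tau)=h-\#(\sigma,\tau)$ is the
least number of switches of two pairs that turn $\sigma$ into $\tau$. So $d$ is
a metric, and a sphere of radius $j$ has at most $h^{2j}$ elements.

\begin{fact}[Weingarten formula \cite{CS}]\label{f:wg}
Let $n\ge h$, and let $\mathrm{Wg}$ be the inverse of the matrix
$(n^{\#(\sigma,\tau)})_{\sigma,\tau}$. For a Haar element $U$ of $O(n)$,
\[
\E\prod_{s=1}^{2h}U_{i_sj_s}=\sum_{\sigma,\tau}\mathrm{Wg}(\sigma,\tau)\,
1\{i\text{ is constant on pairs of }\sigma\}\,
1\{j\text{ is constant on pairs of }\tau\}.
\]
\end{fact}

\begin{fact}\label{f:gauss}
Let $W$ be a standard Gaussian vector in a Euclidean space.
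\begin{enumerate}
\item[(a)] (Sudakov \cite{LT}.) If $z_1,\dots,z_M$ are at mutual distances at
least $t$, then $t\sqrt{\log M}\le C\,\E\max_j\langle W,z_j\rangle$.
\item[(b)] (Bandeira and van Handel \cite{BvH}.) If the space is $\cZ$, then
$\E\|W\|\le C(\max_{i,j}\sqrt{a_i+b_j}+\sqrt{\log n})$.
\item[(c)] (Hypercontractivity \cite{LT}.) If $f$ is a polynomial of degree at
most $4$ and $s\ge2$, then $\|f(W)\|_{L^s}\le s^2\|f(W)\|_{L^2}$.
\item[(d)] (Anderson's inequality and the chi-square lower tail \cite{LM}.) If
$\xi$ is centered Gaussian with covariance $\Sigma\neq0$, then for every $z$,
\[
\PP\big(|\xi-z|\le\tfrac12\sqrt{\Tr\Sigma}\big)\le\exp(-c\Tr\Sigma/\|\Sigma\|).
\]
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{The lower bound.} We may assume $\delta\le32^{-4}$. Fix $l$ and drop it
from the notation. Let $f$ be an invariant polynomial of degree at most $4$ with
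$\E f(X)=0$ and $\E f(X)^2\le C$. Couple $f(Y)$ and $f(X)$ so that they differ
with probability at most $\delta$. By H\"older's inequality and Fact
\ref{f:gauss}(c),
\[
\|f(Y)\|_{L^2}\le C+\delta^{1/4}\|f(Y)\|_{L^4}\le C+\tfrac12\|f(Y)\|_{L^2}.
\]
So $\|f(Y)\|_{L^2}\le C$. The same tools now give
$|\E f(Y)|\le Cs^2\delta^{1-1/s}$ for $s\ge2$. Taking $s=\log(e/\delta)$,
\begin{equation}\label{eq:low}
|\E f(Y)|\le C\delta\log^2(e/\delta),
\end{equation}
where the right side is zero if $\delta=0$. We apply this to
\[
f_1(y)=n^{-1}(\Tr y)^2-1,\qquad
f_2(y)=n^{-2}\big(\Tr(yy^T)^2-\E\Tr(XX^T)^2\big).
\]
The Gaussian Poincar\'e inequality gives
$\E f_2(X)^2\le16n^{-4}\E\Tr(XX^T)^3\le C$. By Wick's formula and \eqref{eq:k},
\begin{equation}\label{eq:f2}
\E f_1(Y)=\frac{\Tr\kk}n,\qquad
\E f_2(Y)=\frac{|\kk\mathbf 1|^2+|\kk^T\mathbf 1|^2+\|\kk\|_2^2}{n^2}
\ge\vartheta(D).
\end{equation}
The proportion of zeros on the diagonal is $q-(1-q)\Tr\kk/n$. Hence
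$\theta(D)\le2\vartheta(D)+|\E f_1(Y)|$, and \eqref{eq:low} gives the second
inequality in \eqref{eq:main}.

\smallskip
\emph{The upper bound.} It is enough to prove \eqref{eq:chi}. Let $\mathbf K$ be
the direct sum of the operators $K$ of the $m$ masks, and let $F_1,\dots,F_m$ be
the corresponding functions $F$. A mask without zeros has $K=0$ and $F=0$. For
$0<t<1$, let $\mu_t$ be the average over $U$ of the laws $N(0,I+t\mathbf K_U)$.

If $K_1,K_2$ are symmetric of norm less than one, a Gaussian integration gives
\[
\int\frac{dN(0,I+K_1)}{d\gamma}\,\frac{dN(0,I+K_2)}{d\gamma}\,d\gamma
=\det(I-K_1K_2)^{-1/2}.
\]
By invariance of Haar measure,
$1+\chi^2(\mu_t,\gamma)=\E\det(I-t^2\mathbf K\mathbf K_U)^{-1/2}$. For
$|\lambda|\le1$ we have $|1-t^2\lambda|\ge|1-\lambda|/2$. So the integrand is at
most $2^{mn^2}e^{F_1+\dots+F_m}$. By H\"older's inequality and Lemma
\ref{lem:key} with $L=m$,
\[
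\E e^{F_1+\dots+F_m}\le\prod_l(\E e^{mF_l})^{1/m}\le1+C\theta^2 .
\]
Dominated convergence gives $\lim_{t\uparrow1}\chi^2(\mu_t,\gamma)\le C\theta^2$.
Since $\mu_t\to\mu$ weakly, a weak $L^2(\gamma)$ limit point of the densities of
$\mu_t$ is a density of $\mu$. This proves \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The map \eqref{eq:ell} commutes with conjugation and with symmetric masks. So
for the upper bound it suffices to treat the $2m$ independent standard Gaussian
vectors in $\Sym_n$ and $\Skew_n$. The preceding proof applies with $L=2m$.

For the lower bound we pass to the symmetric part, divided by $\sqrt{1+\rho_l}$.
Thus we may assume that $X$ is standard Gaussian in $\Sym_n$. Then
\eqref{eq:low} holds for $f_1$ and $f_2$, and again $\E f_1(Y)=\Tr\kk/n$. With
$s_{ij}=1+k_{ij}$, Wick's formula gives
\[
4\E\Tr Y^4=2\sum_i\Big(s_{ii}+\sum_js_{ij}\Big)^2+\sum_{i,j}s_{ij}^2
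+3\sum_is_{ii}^2 .
\]
Subtracting the value at $\kk=0$, we obtain
\begin{align*}
4n^2\E f_2(Y)&=2\sum_i\big((\kk\mathbf 1)_i+k_{ii}\big)^2+3\sum_ik_{ii}^2
+\|\kk\|_2^2+(4n+10)\Tr\kk\\
&\ge|\kk\mathbf 1|^2+\|\kk\|_2^2-14n|\Tr\kk| .
\end{align*}
Therefore $\vartheta(D)\le8|\E f_2(Y)|+28|\E f_1(Y)|$, and we conclude as before.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tr}]
Put $\zeta=4\sqrt\theta$, so that $1/n\le\zeta\le1$. Every row and column of
$\kk$ has $\ell^1$ norm at most $\zeta n$. Moreover
\[
|k_{ij}|\le1,\quad\sum_{i,j}|k_{ij}|=2qn^2\le(\zeta n)^2,\quad
\sum_i|k_{ii}|\le2\theta n,\quad|\kk\mathbf 1|,|\kk^T\mathbf 1|\le\zeta n .
\]

\emph{Step 1: graph sums.} Consider a directed multigraph with $v$ vertices, $e$
edges and no isolated vertex. Loops are allowed. Let $H$ be the sum, over all
labellings of the vertices by $1,\dots,n$, of the product of the entries
$k_{ij}$ along the edges. We claim that
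\begin{equation}\label{eq:H}
|H|\le\min\big(n^v,(\zeta n)^e\big).
\end{equation}
The first bound is clear. For the second we may assume that the graph is
connected. If $v=1$, then $|H|\le\sum_i|k_{ii}|\le\zeta n\le(\zeta n)^e$. If
$e\ge v\ge2$, keep only a spanning tree and sum over leaves until one edge
remains. This gives $|H|\le(\zeta n)^{v-2}(\zeta n)^2\le(\zeta n)^e$.

The remaining graphs are trees. A single edge gives $H=0$. If $e\ge2$, sum over
two leaves before taking absolute values. This gives
$|H|\le\sum_{i,j}|w_i|M_{ij}|w'_j|$ with
$w,w'\in\{\kk\mathbf 1,\kk^T\mathbf 1\}$. Here $M_{ij}$ is the total absolute
weight of the labellings of the remaining tree in which the neighbours of the
two leaves, which may coincide, receive $i$ and $j$. All row and column sums of
$M$ are at most $(\zeta n)^{e-2}$. Hence $\|M\|\le(\zeta n)^{e-2}$, and
\eqref{eq:H} follows.

\emph{Step 2: the expansion.} The operator $K_U$ does not change when a column
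of $U$ changes sign, so we may integrate over $O(n)$. Let $Jy=y^T$. The
projections onto $\Sym_n$ and $\Skew_n$ are $(I\pm J)/2$. It therefore suffices
to treat the traces of $(KK_U)^\ell$ and $J(KK_U)^\ell$ on $M_n$. Each has the
form
\[
T=\sum\prod_{s=1}^\ell k_{i_sj_s}\,k_{i'_sj'_s}\,
U_{i_si'_s}U_{i_{s+1}i'_s}U_{j_sj'_s}U_{j_{s+1}j'_s},
\]
where $(i_{\ell+1},j_{\ell+1})$ is $(i_1,j_1)$ or $(j_1,i_1)$.

Put $h=4\ell$. A term of $T^2$ contains $2h$ entries of $U$. Let $\alpha$ pair
the entries that share a row variable, and let $\beta$ pair those that share a
column variable. Then $\#(\alpha,\beta)\le4$. By Fact \ref{f:wg},
\begin{equation}\label{eq:exp}
\E T^2=\sum_{\sigma,\tau}\mathrm{Wg}(\sigma,\tau)H_\sigma H'_\tau .
\end{equation}
Here $H_\sigma$ and $H'_\tau$ are graph sums with $h/2$ edges each, and with
$\#(\alpha,\sigma)$ and $\#(\beta,\tau)$ vertices. Let
$g(\sigma)=\#(\alpha,\sigma)+\#(\beta,\sigma)-h$. By \eqref{eq:H} and the
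triangle inequality for $d$,
\begin{equation}\label{eq:HH}
n^{-h}|H_\sigma H'_\tau|\le\min\big(\zeta^h,n^{g(\sigma)+d(\sigma,\tau)}\big)
\le\zeta^{h/2}\,n^{d(\sigma,\tau)/2}\min\big(1,n^{g(\sigma)/2}\big).
\end{equation}

\emph{Step 3: summation.} The matrix norm
$\max_\sigma\sum_\tau|M_{\sigma\tau}|n^{d(\sigma,\tau)/2}$ is submultiplicative.
In this norm, $(n^{-d(\sigma,\tau)})_{\sigma,\tau}$ is within
$\sum_{j\ge1}(h^2/\sqrt n)^j\le1/2$ of the identity. The Neumann series gives
\begin{equation}\label{eq:wg}
\sum_\tau|\mathrm{Wg}(\sigma,\tau)|\,n^{d(\sigma,\tau)/2}\le2n^{-h}.
\end{equation}
Since $h\le\sqrt n$, we have $\min(1,n^{g(\sigma)/2})\le h^{g(\sigma)}$. Let $G$
be an $h\times h$ matrix with independent $N(0,1/h)$ entries. By Wick's formula,
$\sum_\sigma h^{g(\sigma)}$ is the expectation of a product of
$\#(\alpha,\beta)$ traces of powers of $GG^T$, whose exponents add up to $h$. It
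is thus at most $h^4\E\|G\|^{2h}\le C^h$. Now
\eqref{eq:exp}--\eqref{eq:wg} give
$\E T^2\le2C^h\zeta^{h/2}\le(C\theta)^\ell$.

This proves the first assertion for $\ell\ge2$ and the second for $\ell\ge4$.
For the other cases the expansions have boundedly many terms, and we use the
bound $\zeta^h$ in \eqref{eq:HH}. For $\ell=1$ it gives $\E T^2\le C\zeta^4$.
The same expansion for $\E T$ has $h=2\ell$, so $|\E T|\le C\zeta^4$ for
$\ell=2,3$. For $\ell=1$ its graphs have one edge, so each graph sum is $0$ or
$\Tr\kk$. Hence $|\E T|\le C\theta^2$ in this case too.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nu}]
Here $\cH=M_n$ and $R_U=U\otimes U$, where $(A\otimes A')y=AyA'^T$. The idea is
that $U$ is nearly a rank $r$ perturbation of a typical matrix, and that only
the tensor square of the perturbation matters.

\emph{Step 1: the largest singular value.} Let $\varrho$ be the spectral radius
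of $KK_U$. By \eqref{eq:plane}, its nonreal eigenvalues have modulus $\kappa$.
So $\varrho^\ell\le T_\ell+2n^2\kappa^\ell$ for even $\ell$. Lemma \ref{lem:tr}
with $\ell=2\lceil\log n\rceil$ gives $\E\varrho\le C\sqrt\theta$. Also
$x_1^2\le2\varrho+2\kappa$ by \eqref{eq:plane}. Hence
\begin{equation}\label{eq:x1}
\E x_1^2\le C\sqrt\theta .
\end{equation}
As $x_1$ is $2$-Lipschitz in $U$, Fact \ref{f:conc}(a) gives the first assertion.

\emph{Step 2: one fixed factor.} We claim that for every fixed $\Delta$ with
$\|\Delta\|\le2$,
\begin{equation}\label{eq:cross}
\E\|P(\Delta\otimes U)P\|\le C\sqrt\eps .
\end{equation}
We adapt the moment comparison of \cite{BvH} and the operator Cauchy--Schwarz
argument of \cite{Buc}. Let $G_n$ be an $n\times n$ Gaussian iid matrix. In its
polar decomposition the orthogonal factor is Haar on $O(n)$ and independent of
$|G_n|$, and $\E|G_n|$ is a scalar matrix at least $c\sqrt n\,I$. Restricting to
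$SO(n)$ costs at most a factor two. By Jensen's inequality it suffices to show
that $M=P(\Delta\otimes G_n)P$ satisfies $\E\|M\|\le C\sqrt d$, where
$d=\lceil\eps n\rceil$.

Let $P_j$ be the coordinate projection of $\R^n$ onto the zeros of column $j$ of
$D$. Then $\sum_jP_j\le dI$, and $M$ is the block matrix
$((G_n)_{jj'}P_j\Delta P_{j'})_{j,j'}$. Expand $\E\Tr(MM^T)^s$ by Wick's
formula. A pairing $\pi$ divides the indices $j_1,\dots,j_{2s}$ into $v(\pi)$
classes and contributes the trace of
\[
\sum P_{j_1}\Delta P_{j_2}\Delta^TP_{j_3}\cdots P_{j_{2s}}\Delta^T,
\]
where the sum is over all indices that are constant on the classes.

To bound this operator, attach an auxiliary tensor factor $\R^n$ to each class
with at least two elements. Replace the first projection of the class by
$\sum_jP_j\otimes e_j^T$, the last by $\sum_jP_j\otimes e_j$, and the others by
$\sum_jP_j\otimes e_je_j^T$. These have norms at most $\sqrt d$, $\sqrt d$ and
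$1$. For a class with one element use $\sum_jP_j$. The sum becomes a single
product of operators, so its norm is at most $4^sd^{v(\pi)}$. For $s\le d$ we
obtain
\[
\E\|M\|^{2s}\le n4^s\sum_\pi d^{v(\pi)}=n4^s\,\E\Tr(G_dG_d^T)^s\le nd\,(Cd)^s .
\]
The choice $s=\lceil\log n\rceil$ proves \eqref{eq:cross}. The same bound holds
for $U\otimes\Delta$, by exchanging rows and columns.

\emph{Step 3: all factors of low rank.} We may assume $r\le n$. Put $\eta=1/32$,
and let $\mathcal D$ be the set of matrices of rank at most $r$ and norm at most
$2$. For $\Delta\in\mathcal D$, consider the Hilbert--Schmidt distance from
$P(\Delta\otimes U)P$ to the operators of norm at most $\eta$. It is
$2\sqrt r$-Lipschitz in $U$, and it has median zero by \eqref{eq:cross}. So it
exceeds $C_1r$ with probability at most $Ce^{-cC_1^2nr}$.

Factoring its elements through $\R^r$ shows that $\mathcal D$ has an $\eta$-net
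of size $C^{nr}$ in operator norm. Choose $C_1$ large, take a union bound and use
\eqref{eq:x1}. We obtain a closed set $\mathcal T\subset SO(n)$ of measure at
least $1/2$ whose elements $U_0$ have two properties. First,
$\|P(U_0\otimes U_0)P\|\le\eta$. Second, for every $\Delta\in\mathcal D$, both
$P(\Delta\otimes U_0)P$ and $P(U_0\otimes\Delta)P$ are within Hilbert--Schmidt
distance $C_1r$ of an operator of norm at most $2\eta$.

\emph{Step 4: conclusion.} By Fact \ref{f:conc}(a), outside an event of
probability $Ce^{-cnr}$ there is $U_0\in\mathcal T$ with
$\|U-U_0\|_2\le\eta\sqrt r$. A best rank $r$ approximation $\Delta$ of $U-U_0$
lies in $\mathcal D$ and satisfies $\|U-U_0-\Delta\|\le\eta$. Thus $U\otimes U$
is within $3\eta$ in operator norm of
\[
U_0\otimes U_0+\Delta\otimes U_0+U_0\otimes\Delta+\Delta\otimes\Delta,
\]
and $\|\Delta\otimes\Delta\|_2\le4r$. Consequently $PR_UP$ is within
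Hilbert--Schmidt distance $(2C_1+4)r$ of an operator of norm at most
$8\eta=1/4$. This forces $\nu\le16(2C_1+4)^2r^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:orbit}]
This is a volume estimate for an orbit; compare \cite{Sza}. Put
$v(t)=\PP(\|UyU^T-y\|_2\le t)$. We find an absolute constant $B_1\ge9$ such that
\begin{equation}\label{eq:double}
v(t)\le e^{-cn\rk(y,B_1t)}\,v(B_1t)\qquad\text{for all }t>0 .
\end{equation}
By invariance of Haar measure, the probability in the lemma is at most $v(40)$.
Iterating \eqref{eq:double} then proves the lemma with $B=40B_1$.

Put $b=B_1t$ and $r=\rk(y,b)$. We may assume $r\ge1$. Let $\sigma_i$ be the
singular values of the map $A\mapsto[A,y]$ on $\Skew_n$, and let $(A_i)$ be an
orthonormal basis of right singular vectors. We first show that
\begin{equation}\label{eq:water}
\sum_i\min(\sigma_i^2,b^2/r)\ge nb^2/10 .
\end{equation}
Write $y=y_++y_-$ with $y_+$ symmetric and $y_-$ skew. Since $[A,y_+]$ and
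$[A,y_-]$ are orthogonal, the $\sigma_i$ dominate the corresponding singular
values for each of $y_\pm$.

Let $\lambda$ be a median eigenvalue of $y_+$, and let $\mu_a$ be the eigenvalues
of $y_+-\lambda I$. The singular values for $y_+$ are $|\mu_a-\mu_{a'}|$,
$a<a'$. If instead $\sqrt{-1}\,\mu_a$ are the eigenvalues of $y_-$, the singular
values for $y_-$ are $|\mu_a+\mu_{a'}|$, $a<a'$. In both cases, for each $a$, at
least $n/2-1$ choices of $a'\ne a$ give a value at least $|\mu_a|$.

So if \eqref{eq:water} fails, then $\sum_a\min(\mu_a^2,b^2/r)<b^2/2$ in both
cases. Remove the eigenvalues with $\mu_a^2>b^2/r$ from $y_+-\lambda I$ and from
$y_-$. This removes a real matrix of rank less than $r$ and leaves one of
Hilbert--Schmidt norm less than $b$. It contradicts the definition of $r$, so
\eqref{eq:water} holds.

By \eqref{eq:water} there are $w_i\in[0,1]$ with $w_i^2\sigma_i^2\le b^2/r$ and
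$\sum_iw_i^2\sigma_i^2=nb^2/10$. Let
\[
A=\eta\,n^{-1/2}\sum_iw_ig_iA_i,
\]
where the $g_i$ are independent $N(0,1)$ variables, independent of $U$, and
$\eta\le1$ is a small absolute constant. By the contraction principle,
$\E\|A\|\le C\eta$. The covariance of $[A,y]$ has trace $\eta^2b^2/10$ and norm
at most $\eta^2b^2/(nr)$. Choose $B_1=4\sqrt{10}/\eta$, so that this trace is
$(4t)^2$. For small $\eta$, the event
\[
\mathcal G=\{\|A\|\le1/8,\ \|[A,y]\|_2\le8t\}
\]
has probability at least $1/2$. Put $y_A=e^Aye^{-A}$. Since
$y_A-y=\int_0^1e^{sA}[A,y]e^{-sA}ds$, on $\mathcal G$ we have
\[
\|y_A-y\|_2\le8t,\qquad\|y_A-y-[A,y]\|_2\le\|A\|\,\|[A,y]\|_2\le t .
\]

Consider the event that $\mathcal G$ holds and $\|Uy_AU^T-y\|_2\le t$. Its
probability is at least $v(t)/2$, because $Ue^A$ is Haar and independent of $A$.
On this event $\|UyU^T-y\|_2\le9t$, and $[A,y]$ is within $2t$ of $U^TyU-y$.
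Conditioning on $U$ and using Fact \ref{f:gauss}(d), we get
$v(t)/2\le e^{-cnr}v(9t)$. As $n$ is large, this proves \eqref{eq:double}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
We may assume that $\mathcal S(\mathbf r)$ is nonempty. Let $i_0$ be the first
index with $r_{i_0}=0$. Each $y\in\mathcal S(\mathbf r)$ is within $B^{i_0}$ of
some $\lambda I$. Since most of the diagonal is observed,
$\|\lambda I\|_2\le2\|(I-P)\lambda I\|_2\le4B^{i_0}$. Thus
$\mathcal S(\mathbf r)$ lies in a ball of radius $5B^{i_0}$. It remains to show
the following for $0\le i<i_0$. The part of $\mathcal S(\mathbf r)$ in a ball of
radius $5B^{i+1}$ can be covered by $e^{C\eps nr_i}$ balls of radius $5B^i$.

Let $y_1,\dots,y_M$ be a maximal $5B^i$-separated subset of this part. Choose
$z_j$ within $B^i$ of $y_j$, equal to a scalar matrix plus a matrix of rank at
most $r_i$. Then $\|Pz_j-y_j\|_2\le2B^i$, so the points $Pz_j\in\cZ$ are
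$B^i$-separated. Each difference $z=z_j-z_1$ satisfies $\|z\|_2\le12B^{i+1}$ and
has the form $\lambda I+z'$ with $z'$ of rank at most $2r_i$. For any $W\in M_n$,
\[
\langle W,z\rangle\le C\|z\|_2\big(\sqrt{r_i}\,\|W\|+n^{-1/2}|\Tr W|\big).
\]
Indeed, if $r_i\le n/4$, restricting $z$ to the kernel of $z'$ gives
$\|\lambda I\|_2\le\sqrt2\|z\|_2$, and so $\|z'\|_2\le3\|z\|_2$. If $r_i>n/4$,
use $\langle W,z\rangle\le\sqrt n\|W\|\|z\|_2$.

Now let $W$ be standard Gaussian in $\cZ$. Then
$\langle W,Pz_j\rangle=\langle W,z_j\rangle$, and Fact \ref{f:gauss}(a),(b) give
\[
B^i\sqrt{\log M}\le C\,\E\max_j\langle W,z_j-z_1\rangle
\le CB^{i+1}\sqrt{\eps nr_i}.
\]
Since $B$ is absolute, $\log M\le C\eps nr_i$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
By Lemma \ref{lem:nu}, $\PP(\Psi>0)\le Ce^{-cn}$. It therefore suffices to prove,
for $u\ge\eps^{1/4}n$, that
\begin{equation}\label{eq:goal}
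\PP(\Psi>u)\le Ce^{-cnr},\qquad\text{where }r=\lceil\eps^{-1/4}u/n\rceil .
\end{equation}
Note that $nr\le2\eps^{-1/4}u$. Consider the random ellipsoid
\[
\cE=\{y\in\cZ:\|(I-P)(UyU^T)\|_2\le1\}.
\]
Its semiaxes are $(1-x_a^2)^{-1/2}$, possibly infinite.

\emph{Step 1: an unlikely event.} Let $\mathcal B$ be the event that some
$y\in\cE$ satisfies
\begin{equation}\label{eq:bad}
\Lambda_1(y)>r\qquad\text{and}\qquad\Lambda_0(y)\le2\Lambda_1(y).
\end{equation}
Fix the value $w=\Lambda_1(y)$ and the sequence $\mathbf r=(\rk(y,B^i))_i$. This
sequence is nonincreasing with sum at most $2w$, so there are at most $2^{2w}$
choices. Both $y$ and $UyU^T$ lie in $\mathcal S(\mathbf r)$. Choose one point
from each of the subsets of $\mathcal S(\mathbf r)$ given by Lemma
\ref{lem:cover}. Some pair $y_0,y_0'$ of these points then satisfies
$\|Uy_0U^T-y_0'\|_2\le20$, and $\Lambda_1(y_0)=w$. By Lemma \ref{lem:orbit}, for
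small $\eps$,
\[
\PP(\mathcal B)\le\sum_{w>r}2^{2w}e^{C\eps nw}e^{-cnw}\le Ce^{-cnr}.
\]
In view of Lemma \ref{lem:nu}, \eqref{eq:goal} follows once we show that
$\Psi>u$ and $\nu\le Cr^2$ together imply $\mathcal B$. Assume these two
inequalities.

\emph{Step 2: the ellipsoid is large at a coarse scale.} Let $s_0\ge1$ be the
least integer with $2^{s_0-1}r\ge n$. We also have $\nu\le|Z|\le\eps n^2$. If
$r\le n$, then
\[
\nu\le(Cr^2)^{2/3}(\eps n^2)^{1/3}\le C\eps^{1/3}nr\,(r/n)^{1/3},\qquad
s_0\le2+\log_2(n/r).
\]
If $r>n$, then $\nu\le\eps nr$ and $s_0=1$. In both cases
\[
\nu\log(10B^{s_0})\le C\eps^{1/3}nr\le C\eps^{1/12}u\le u/2 .
\]
Compare volumes in the span of the $\nu$ longest axes of $\cE$. A covering of
$\cE$ by sets of diameter at most $10B^{s_0}$ needs at least
$e^\Psi(10B^{s_0})^{-\nu}>e^{u/2}$ sets.

Suppose that $\Lambda_{s_0}(y)\le r$ for all $y\in\cE$. Then $B^{-s_0}\cE$ lies
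in the union of at most $2^r$ sets $\mathcal S(\mathbf r)$ with
$\sum_ir_i\le r$. Lemma \ref{lem:cover} gives such a covering with at most
$2^re^{C\eps nr}\le e^{C\eps^{3/4}u}\le e^{u/2}$ sets, a contradiction. Hence
some $y\in\cE$ has $\Lambda_{s_0}(y)>r$.

\emph{Step 3: choice of a scale.} For this $y$ there is $0\le s<s_0$ with
$\Lambda_s(y)\le2\Lambda_{s+1}(y)$. Otherwise
$\Lambda_1(y)\ge2^{s_0-1}\Lambda_{s_0}(y)>n$, and then
$\Lambda_0(y)\le n+\Lambda_1(y)\le2\Lambda_1(y)$, so $s=0$ would qualify. The
matrix $B^{-s}y$ lies in $\cE$ and satisfies \eqref{eq:bad}. So $\mathcal B$
holds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Fix a smooth function $\phi\ge0$ on $[0,1]$ that equals $-\frac12\log(1-x)$ on
$[0,1/2]$. Define the smooth function
\[
\Phi(U)=F_*+\Tr\phi(PP_UP)=F_*+\sum_a\phi(x_a^2).
\]
By \eqref{eq:F}, $F\le\Phi+\Psi$ everywhere, and $F=\Phi$ in a neighbourhood of
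$\Omega=\{\nu=0\}=\{\Psi=0\}$.

\emph{Step 1: the Hessian.} For $A\in\Skew_n$ let $\mathcal Ay=[A,y]$. This is a
skew-symmetric operator on $\cH$, and
\[
\|\mathcal AP\|_2^2\le\sum_{(i,j)\in Z}\|[A,e_ie_j^T]\|_2^2
\le2\sum_{(i,j)\in Z}\big(|Ae_i|^2+|Ae_j|^2\big)\le4\eps n\|A\|_2^2 .
\]
Replacing $A$ by $U^TAU$ gives the same bound for $\mathcal AP_U$. Along the
geodesic $e^{tA}U$, the operator $PP_UP$ becomes
$M(t)=Pe^{t\mathcal A}P_Ue^{-t\mathcal A}P$. We have
\[
M'(0)=P[\mathcal A,P_U]P,\qquad
M''(0)=P(\mathcal A^2P_U-2\mathcal AP_U\mathcal A+P_U\mathcal A^2)P .
\]
So $\|M'(0)\|_2^2$ and the trace norm $\|M''(0)\|_1$ are at most
$16\eps n\|A\|_2^2$. The divided difference formula for the second derivative of
a trace gives
\[
|(\Tr\phi(M))''|\le\sup|\phi'|\,\|M''\|_1+\sup|\phi''|\,\|M'\|_2^2 .
\]
Hence the Hessian of $\Phi$ has operator norm at most $C\eps n$.

\emph{Step 2: the mean and the gradient.} Put
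$F_0=\sum_{\ell\le\log^2n}T_\ell/(2\ell)$. We have
\[
|T_\ell|\le n^2\|KK_U\|^\ell,\qquad|\nabla T_\ell|\le4\ell n^2\|KK_U\|^{\ell-1}.
\]
On $\Omega$ we have $\|PP_U\|\le1/2$, so $\|KK_U\|\le2/3$. Near $\Omega$,
therefore, $\Phi=\sum_{\ell\ge1}T_\ell/(2\ell)$, and the series can be
differentiated term by term. It follows that $|\Phi-F_0|+|\nabla(\Phi-F_0)|$ is
at most $Cn^{-4}$ on $\Omega$. It is at most $Cn^3$ everywhere, and
$\PP(\Omega^c)\le Ce^{-cn}$. Recall that $\theta\ge n^{-2}$. Lemma \ref{lem:tr}
and Fact \ref{f:conc}(c) now give
\[
\E\Phi\le C\theta^2,\qquad
\big(\E|\nabla\Phi|^2\big)^{1/2}
\le Cn^{-4}+C\sqrt n\sum_{\ell\le\log^2n}(\E T_\ell^2)^{1/2}\le C\sqrt n\,\theta .
\]

\emph{Step 3: conclusion.} Let $\eps$ be small in terms of $L$. By Fact
\ref{f:conc}(b), both $\E e^{L\Phi}$ and $\E e^{2L\Phi}$ are at most
$e^{C_L\theta^2}$. By Lemma \ref{lem:psi},
$\E[e^{2L\Psi}1_{\Omega^c}]\le C_Le^{-cn}$. Therefore
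\[
\E e^{LF}\le\E e^{L\Phi}
+\big(\E e^{2L\Phi}\big)^{1/2}\big(\E[e^{2L\Psi}1_{\Omega^c}]\big)^{1/2}
\le1+C_L\theta^2,
\]
where we used $\theta\ge n^{-2}$ once more.
\end{proof}

\section{Proof of Theorem \ref{thm3}}\label{sec5}

By transposition we may assume $p\le n$. Constants may now depend on $\omega$.
Take $\cH=\R^{p\times n}$, replace $R_U$ by $U\otimes V$, and replace $\theta$ by
$\vartheta$. Nothing is assumed about the diagonal. Define $\rk(y,t)$ as the
least rank of a matrix within distance $t$ of $y$, with no scalar shift. All
other definitions of Section \ref{sec4} are kept, and \eqref{eq:plane} and
\eqref{eq:F} remain valid. In \eqref{eq:k} we now have
$(\kk^T\mathbf 1)_j=(qp-b_j)/(1-q)$ and $\|\kk\|_2^2=\kappa pn$.

\begin{lemma}\label{lem:rect}
Lemmas \ref{lem:key}--\ref{lem:psi} hold in this setting.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
The proof of \eqref{eq:chi} in Theorem \ref{thm1} used only Lemma \ref{lem:key}
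and the fact that a compact group acts orthogonally. By Lemma \ref{lem:rect} it
applies here. It gives $\delta\le C\vartheta$, and the distance between the
spectra is at most $\delta$.

The polynomial $f_2$ is a function of the eigenvalues of $\frac1nyy^T$. So
\eqref{eq:low} holds for $f_2$, either with $\delta$ or with the distance between
the spectra. As in \eqref{eq:f2},
\[
n^2\E f_2(Y)=|\kk\mathbf 1|^2+|\kk^T\mathbf 1|^2+\|\kk\|_2^2\ge pn\,\vartheta(D).
\]
This gives both lower bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rect}]
Fact \ref{f:conc} holds on $SO(p)\times SO(n)$ with constants depending on
$\omega$, because the logarithmic Sobolev inequality tensorizes and the Laplacian
is the sum of the two Laplacians. We go through the other places where the group
was used.

\emph{Lemma \ref{lem:tr}.} The operator $J$ does not occur. Half of the $2h$
factors are entries of $U$ and half are entries of $V$. So \eqref{eq:exp} runs
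only over pair partitions that respect this division, and $\mathrm{Wg}$ is the
product of the Weingarten matrices in dimensions $p$ and $n$. The Neumann series
applies to each of them, since $\sum_{j\ge1}(h^2\sqrt n/p)^j\le1/2$. It gives
\eqref{eq:wg} with $4(pn)^{-h/2}\le C^hn^{-h}$ on the right. The graphs are
bipartite and have no loops. Their sums are unchanged if $\kk$ is padded with
zeros to an $n\times n$ matrix. The padded matrix has all the properties used in
Step 1, except for the bound on the diagonal, which was needed only for loops.
The summation in Step 3 is then unchanged.

\emph{Lemma \ref{lem:nu}.} Steps 2 and 3 apply to $\Delta\otimes V$ and
$U\otimes\Delta'$, with $\Delta$ and $\Delta'$ square of sizes $p$ and $n$. In
Step 4 the pair $(U,V)$ is close to a pair $(U_0,V_0)\in\mathcal T$. Take best
rank $r$ approximations $\Delta$ of $U-U_0$ and $\Delta'$ of $V-V_0$, and expand
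$(U_0+\Delta)\otimes(V_0+\Delta')$.

\emph{Lemma \ref{lem:orbit}.} Condition on $V$ and use only the action
$y\mapsto Uy$. Thus $[A,y]$ and $e^Aye^{-A}$ are replaced by $Ay$ and $e^Ay$,
with $A\in\Skew_p$. Let $s_1,\dots,s_p$ be the singular values of $y$. Those of
$A\mapsto Ay$ are $((s_a^2+s_{a'}^2)/2)^{1/2}$, $a<a'$. If $r=\rk(y,b)\ge1$, the
same truncation argument gives $\sum_a\min(s_a^2,b^2/r)\ge b^2$. By concavity,
the left side of \eqref{eq:water} is at least $(p-1)b^2/2\ge cnb^2$. The rest of
the proof applies with $c$ in place of $1/10$.

\emph{The other lemmas.} The proof of Lemma \ref{lem:cover} applies with
$\lambda=0$ throughout, and it then makes no use of the diagonal. The proof of
Lemma \ref{lem:psi} uses only Lemmas \ref{lem:nu}--\ref{lem:cover}. In the proof
of Lemma \ref{lem:key} take $\mathcal Ay=Ay-yA'$ with $A\in\Skew_p$ and
$A'\in\Skew_n$. Then $\|\mathcal AP\|_2^2\le2\eps n(\|A\|_2^2+\|A'\|_2^2)$, and
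the remaining steps are the same.
\end{proof}

\end{document}
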